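\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\title{The Sharp Memory Lifetime of a Network with Binary Synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\section*{Abstract}
We study how long a network of binary neurons and binary stochastic synapses retains a stimulus while it keeps learning new ones.
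Helson defined this lifetime through the errors of a threshold test on the synaptic current, and bounded it from below.
We determine its asymptotic equivalent, by one formula valid for fixed and for vanishing plasticity and error probabilities.
When the two depression probabilities are fixed and positive, the lifetime exceeds the known bound by a factor of order $1/f$, where $f$ is the coding level.
When they are proportional to $f$, it exceeds it by a diverging logarithmic factor, and one presentation of the stimulus is enough.
We also compute the second term of the expansion.
Finally, we prove a sharp threshold for error-free recall by the whole network.
No independence or Gaussian approximation is made.

\section{Introduction}

\citet{AF} introduced a network that learns an endless stream of random stimuli with binary synapses, each stimulus erasing part of the trace of the earlier ones.
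They measured this trace by a signal-to-noise ratio (SNR).
Their analysis predicts a lifetime of order $1/f^2$, up to a logarithm, when a small fraction $f$ of the $N$ neurons responds to each stimulus and the depression probabilities are proportional to $f$.

Later studies looked at the probability of retrieval.
\citet{RAA} and \citet{AH} used a Gaussian approximation of the synaptic currents.
The second of these works also described the correlations between the synapses of one neuron.
\citet{DAB} computed the probability that no neuron errs when $f$ is of order $\log N/N$, treating the synapses as independent.

\citet{H} removed these approximations.
He defined the lifetime $t_*$ as the longest time during which a threshold test on the current of one neuron keeps both of its errors below $\delta$.
Set $M=\min(Nf,1/f)$.
For fixed plasticity probabilities in $(0,1)$, his main result (Theorem~3.15 and Remark~3.17 there) is a lower bound on $t_*$ of order $\log M$.
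For depression probabilities proportional to $f$, and sufficiently many presentations of the stimulus, his Theorem~3.18 gives a lower bound of order $1/f^2$.
He conjectured that the rate in this bound could be replaced by the one given by the second eigenvalue $\lambda_1$ of the current, and he left the study of the whole network open.
We know of no better rigorous lower bound on $t_*$, and of no upper bound.

Here we find the equivalent of $t_*$ (Theorem~\ref{th:main}).
It is of order $f^{-1}\log M$ in the first regime and $f^{-2}\log M$ in the second, with explicit constants.
The theorem also covers intermediate scalings and errors $\delta\to0$.
Theorem~\ref{th:second} gives the next term.
For small depression probabilities it proves the conjecture on $\lambda_1$ and justifies the Gaussian approximation.
For fixed ones, the SNR prediction has the wrong leading constant, because the relevant rate is a Lyapunov exponent.
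Theorem~\ref{th:net} locates the time at which the first neuron of the network errs.
For fixed depression probabilities this time has a third constant, which comes from large deviations.

The role of a Lyapunov exponent has a precedent.
The synapses of one neuron form a cut-and-paste chain in the sense of \citet{CL}, who showed that such an exponent governs the total variation cutoff of these chains.
\citet{FP} obtained the Gaussian profile of this cutoff.
Those theorems concern a fixed law of the random transition matrix, which must have a density.
Here the law has two atoms and degenerates as $N$ grows.
Moreover, the test sees only one current, so the fluctuations of the invariant law enter the leading term.

The paper is organised in the following way.
Section~\ref{sec:model} presents the model, the test and the assumptions.
Section~\ref{sec:results} first describes the currents as Binomial mixtures and then proves the main results.
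The upper bounds rest on a coupling between a neuron that has learnt the stimulus and one that has not (Proposition~\ref{prop:coupling}).
Section~\ref{sec:disc} discusses the results, and three technical lemmas are proved in Appendix~\ref{app}.

\section{The model and the estimator}\label{sec:model}

We recall the setting of \citet{H} and then introduce the quantities in which the lifetime is expressed.

\subsection{The neural network and the protocol}

The network has $N+1$ neurons.
The stimuli $\xi_t\in\{0,1\}^{N+1}$, $t\in\mathbb Z$, have independent Bernoulli coordinates of parameter $f\in(0,1/2]$.
They are presented in order.
The stimulus $\xi_0$ is presented $r\ge1$ times in a row, and every other one once.
Neuron $i$ is called \emph{selective} if $\xi^i_0=1$.

At each presentation, the synapse $J^{ij}\in\{0,1\}$ from $j$ to $i\neq i$ draws a fresh uniform variable, its \emph{coin}.
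According to this coin, and whatever its present value, it is \emph{overwritten}
\begin{itemize}
\item by $1$ with probability $q$ if $(\xi_t^i,\xi_t^j)=(1,1)$,
\item by $0$ with probability $\alpha$ if $(\xi_t^i,\xi_t^j)=(0,1)$,
\item by $0$ with probability $\beta$ if $(\xi_t^i,\xi_t^j)=(1,0)$.
\end{itemize}
Otherwise it is unchanged.
We take $q\in(0,1]$ and $\alpha,\beta\in[0,1]$ with $\alpha+\beta>0$.
These are the parameters $q^+,q^-_{01},q^-_{10}$ of \citet{H}.
Each synapse holds the value last written on it, so the network is stationary before $\xi_0$ arrives.
We write $J_t$ for the matrix after the presentations of $\xi_t$.
Our time index is thus smaller by one than Helson's.

\subsection{Presentation of the estimator}

The current that $\xi_0$ would send to neuron $1$ at time $t\geq0$ is $h_t=\sum_{j\ge2}J^{1j}_t\xi^j_0$, and $\xi^1_0$ is estimated by $\ind\{h_t>\theta\}$.
For $y\in\{0,1\}$, let $h^y_t$ be the current obtained by setting $\xi_0^1=y$, all other variables being unchanged.
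The errors of the test are
\[
p^0_e(t,\theta)=\PP(h^0_t>\theta),\qquad p^1_e(t,\theta)=\PP(h^1_t\le\theta),
\]
and the memory lifetime is
\[
t_*=\max_{\theta\in\{0,\dots,N\}}\ \inf\{t\ge0:\ p^0_e(t,\theta)\vee p^1_e(t,\theta)\ge\delta\}.
\]

\begin{notation}
Set $\nu=Nf$, $p=1-(1-q)^r$ and
\begin{gather*}
\kappa=fq+(1-f)(\alpha+\beta),\qquad m=\frac{fq}{\kappa},\qquad \sigma=\frac{\alpha m}{\sqrt\kappa},\\
d=p(1-m),\qquad \eps=\sigma+\sqrt{\frac m\nu}+\frac1\nu,\qquad L=\log\frac d\eps .
\end{gather*}
Set $\Lambda_0=1-f\alpha$, $\Lambda_1=1-fq-(1-f)\beta$ and $\lambda_s=(1-f)\Lambda_0^s+f\Lambda_1^s$, so that $1-\lambda_1=f\kappa$.
For $\beta<1$ and $\ell>0$, set
\[
\gamma=-(1-f)\log\Lambda_0-f\log\Lambda_1,\qquad
T(L,\ell)=\sup_{s>0}\frac{sL-\ell}{\log\lambda_{-s}} .
\]
\end{notation}

Here $m$ is the stationary fraction of strong synapses and $d$ is its mean increase through learning.
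The three terms of the noise $\eps$ come from the correlations between synapses, from sampling, and from the fact that the current is an integer.
Thus $L$ is the logarithm of an initial SNR.

\subsubsection*{Main results (informal)}
\emph{As $N\to\infty$, the lifetime $t_*$ is equivalent to $T(L,\log(1/\delta))$, which is equivalent to $L/\gamma$ when $\delta$ is fixed.
The whole network recalls $\xi_0$ without error up to a time equivalent to $T(L,\log(Nf))$, and no longer.}

\medskip
We now state the assumptions. All limits are taken as $N\to\infty$.

\begin{assumption}\label{ass}
The integer $r\ge1$ is fixed.
The parameters $f,q,\alpha,\beta$ may depend on $N$, with $f\to0$, $\limsup\beta<1$ and $L\to\infty$.
\end{assumption}

Since $\alpha\le2\kappa$, we have $\sigma\le2\sqrt f$.
Hence $L\to\infty$ as soon as $q$ is fixed, $f\to0$, $Nf\to\infty$ and $\liminf(\alpha+\beta)/f>0$.
Assumption~\ref{ass} therefore covers the plasticity parameters of both theorems of \citet{H}, except for $\beta=1$, which is treated in Proposition~\ref{prop:one}.

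We call a sequence $\ell=\ell_N\ge\log2$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\log\ell=o(L)\qquad\text{and}\qquad(\beta+f)\,\ell=O(L).
\end{equation}
For $\ell=\log(1/\delta)$, this includes a fixed $\delta$ and every fixed negative power of the initial SNR.

In the proofs we pass freely to subsequences.
In particular, we may suppose that a given nonnegative sequence either is bounded or tends to infinity.

\section{Results}\label{sec:results}

We first collect the properties of the laws of the currents. We then use them to compute the lifetime.

\subsection{Binomial mixture}

Let $h^*_t$ be a third version of the current, in which the synapses onto neuron $1$ are frozen while $\xi_0$ is presented.
Let $\phi_y(x)=\Lambda_yx+yfq$ and
\[
X_0=\lim_{n\to\infty}\phi_{\xi^1_{-1}}\circ\dots\circ\phi_{\xi^1_{-n}}(0),\qquad
X_t=\phi_{\xi^1_t}(X_{t-1})\quad(t\ge1).
\]
This is a stationary chain in $[0,1]$, with mean $m$. We also set
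\[
A_t=\prod_{n=1}^t\Lambda_{\xi^1_n},\qquad S_t=-\log A_t .
\]
The next statement is a pathwise form of the mixture representation of \citet{AH} and \citet[Proposition~3.4]{H}.

\begin{proposition}\label{prop:mix}
Let $\bar p=1-(1-\alpha)^r$ and
\[
Y^*_t=X_t,\qquad Y^1_t=X_t+pA_t(1-X_0),\qquad Y^0_t=X_t-\bar pA_tX_0 .
\]
Given $(\xi^1_n)_{n\ne0}$, the current $h^y_t$ has law $\Bin(N,fY^y_t)$ for $y\in\{0,*,1\}$.
Moreover $h^0_t\le h^*_t\le h^1_t$, and $|h^y_t-h^*_t|$ has conditional law $\Bin(N,f|Y^y_t-X_t|)$.
\end{proposition}

\begin{proof}
Given the activity of neuron $1$, the $N$ terms of the current are independent and identically distributed.
At a time $n\neq0$ with $\xi^1_n=y$, a synapse escapes overwriting with probability $\Lambda_y$, and is overwritten by $1$ with probability $yfq$.
Its probability of being $1$ is thus transformed by $\phi_y$.

If $\xi^j_0=1$, learning changes this probability from $X_0$ to $Y^y_0$, and the subsequent maps multiply differences by $A_t$.
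The three versions of such a synapse are ordered at time $0$.
They undergo the same overwritings afterwards, so they remain ordered.
\end{proof}

The law $\pi$ of $h^*_t$ does not depend on $t$.
Since $\kappa\le2$, we have $\alpha m\le\sqrt2\,\sigma$, and therefore
\begin{equation}\label{eq:zero}
\EE(h^*_t-h^0_t)=\nu\bar p\,m\lambda_1^t\le\sqrt2\,r\,\nu\sigma\lambda_1^t .
\end{equation}

\begin{corollary}\label{cor:mono}
Both errors are nondecreasing in $t$. Hence $t_*>t$ if and only if
\[
e(t):=\min_\theta\,\bigl(p^0_e(t,\theta)\vee p^1_e(t,\theta)\bigr)<\delta .
\]
\end{corollary}

\begin{proof}
From $\phi_y(1)\le1$ we get $A_1(1-X_0)\le1-X_1$. Thus
\[
Y^1_{t+1}\le X_{t+1}+p\,\Lambda_{\xi^1_2}\cdots\Lambda_{\xi^1_{t+1}}(1-X_1),
\]
and the right side has the law of $Y^1_t$.
Likewise, $A_1X_0\le X_1$ shows that $Y^0_{t+1}$ stochastically dominates $Y^0_t$.
\end{proof}

The next two lemmas, proved in Appendices~\ref{app:X} and~\ref{app:anti}, show that $\nu\eps$ is the scale on which a threshold resolves $\pi$.

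\begin{lemma}\label{lem:X}
We have $\Var X_0\le\sigma^2$, and $\PP(|X_0-m|>4k\sigma)\le e^{-k}$ for every integer $k\ge1$.
If $f\to0$, $\kappa\to0$ and $\alpha>0$, then $(X_0-m)/\sigma$ converges in law to $\mathcal N(0,1/2)$.
\end{lemma}

\begin{lemma}\label{lem:anti}
Assume $f\to0$.
Let $H$ have law $\pi$, and let $H'$ be integer valued with $(H'-H)/(\nu\eps)\to0$ in probability. Then
\[
\sup_\theta\PP\bigl(\ind\{H>\theta\}\neq\ind\{H'>\theta\}\bigr)\to0 .
\]
\end{lemma}

Taking $H'=H+1$, we see that the largest atom of $\pi$ tends to $0$ when $\nu\eps\to\infty$.

\subsection{Main results}

\subsubsection*{Spectrum}

The numbers $\lambda_0,\lambda_1,\lambda_2,\dots$ are the eigenvalues of the transition matrix of the current \citep[Proposition~3.10]{H}.
We use their extension to negative indices, through the identity $\EE e^{sS_t}=\lambda_{-s}^t$.
The walk $S_t$ has increments of mean $\gamma$ lying in $[0,B]$, where $B=\max_y|\log\Lambda_y|$.
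Under Assumption~\ref{ass} the $\Lambda_y$ are bounded away from $0$, and $1-\Lambda_y\le\kappa\wedge(\beta+f)$. Therefore
\begin{equation}\label{eq:B}
B=O\bigl(\kappa\wedge(\beta+f)\bigr),\qquad
f\kappa\le\gamma\le f\kappa(1+O(\kappa)),\qquad
\Var S_t\le B\gamma t .
\end{equation}
The following lemma is a version of Cram\'er's theorem for a walk whose law depends on $N$. It is proved in Appendix~\ref{app:LD}.

\begin{lemma}\label{lem:LD}
Let Assumption~\ref{ass} hold, let $\ell$ be admissible, and write $T=T(L,\ell)$. Fix $\eta\in(0,1)$.
\begin{enumerate}
\item[(i)] There is $c_0>0$ such that $c_0L/\gamma\le T\le L/\gamma$ for large $N$. If $(\beta+f)\ell=o(L)$, then $T\sim L/\gamma$.
\item[(ii)] If $t\le(1-\eta)T$ and $L'\sim L$, then $\PP(S_t>L')=o(e^{-\ell})$.
\item[(iii)] Let $t\ge(1+\eta)T$. If $\ell$ is bounded, then $\PP(S_t\ge L)\to1$. If $\ell\to\infty$, then $e^\ell\,\PP(S_t\ge L)\to\infty$.
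\end{enumerate}
\end{lemma}

\subsubsection*{Memory lifetime}

We show that a selective neuron forgets $\xi_0$ when its walk $S_t$ reaches the level $L$.
The first proposition says that it remembers until then. It holds for every $N$ and all parameters.

\begin{proposition}\label{prop:theta}
Let $k\ge1$ be an integer with $L_k:=L-\log(16k)>0$, and let
\[
\theta_k=\Bigl\lfloor\bigl(\sqrt{\nu(m+4k\sigma)}+\sqrt k\bigr)^2\Bigr\rfloor .
\]
Then $\theta_k\le N$ and, for all $t\ge0$,
\[
p^0_e(t,\theta_k)\le\PP(h^*_t>\theta_k)\le2e^{-k},\qquad
\PP(h^1_t\le\theta_k,\ S_t\le L_k)\le3e^{-k}.
\]
\end{proposition}

\begin{proof}
Let $W$ be Binomial with mean $\mu$.
Chernoff's bound and the inequality $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$ give, for either sign,
\begin{equation}\label{eq:chernoff}
\PP\bigl(\pm(\sqrt W-\sqrt\mu)\ge\sqrt k\bigr)\le e^{-k}.
\end{equation}
Put $u=4k\sigma$, $y_0=m+u$ and $y_1=m+16k\eps-2u$. Since $L_k>0$, we have $y_1\le m+d\le1$. Also
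\[
4\sqrt{\frac{ky_0}\nu}+\frac{4k}\nu
\le4k\sqrt{\frac m\nu}+8k\sqrt{\frac\sigma\nu}+\frac{4k}\nu
\le4k\sqrt{\frac m\nu}+4k\sigma+\frac{8k}\nu\le y_1-y_0 .
\]
This means that $\sqrt{\nu y_0}+\sqrt k\le\sqrt{\nu y_1}-\sqrt k$. In particular $\theta_k\le N$.

By Lemma~\ref{lem:X}, $X_t\le y_0$ with probability at least $1-e^{-k}$, and \eqref{eq:chernoff} gives the first bound.
If $|X_0-m|\vee|X_t-m|\le u$ and $S_t\le L_k$, then $A_td\ge16k\eps$, so
\[
Y^1_t\ge m-u+A_t(d-u)\ge y_1 .
\]
Lemma~\ref{lem:X} and \eqref{eq:chernoff} now give the second bound.
\end{proof}

For the converse, given a time $t_1\geq0$ and an integer $k\ge1$, let
\begin{equation}\label{eq:C}
\cC=\bigl\{S_{t_1}\ge L,\quad|X_0-m|\vee|X_{t_1}-m|\le4k\sigma\bigr\}.
\end{equation}
This event depends only on the $\xi^1_n$ with $n\le t_1$ and $n\ne0$.

We add to the network an \emph{auxiliary neuron}, which receives synapses from neurons $2,\dots,N+1$ and sends none.
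Up to time $t_1$, its activity and its coins are independent of everything else.
After time $t_1$, they are those of neuron $1$.
Its currents $\tilde h^0_t$ and $\tilde h^*_t$ have the laws of $h^0_t$ and $h^*_t$, and they are independent of $\cC$.

\begin{proposition}\label{prop:coupling}
Let Assumption~\ref{ass} hold.
Let $k$, $t_1$ and $t\ge t_1$ depend on $N$, with $\PP(\cC)>0$ and $\rho:=k\lambda_1^{t-t_1}\to0$.
Then, for $y\in\{0,*\}$,
\[
\sup_\theta\PP\bigl(\ind\{h^1_t>\theta\}\ne\ind\{\tilde h^y_t>\theta\}\ \big|\ \cC\bigr)\to0 .
\]
\end{proposition}

No lower bound on $\PP(\cC)$ is required. This is what allows us to treat small errors and the whole network.

\begin{proof}
On $\cC$ we have $A_{t_1}d\le\eps$, hence $|Y^1_{t_1}-m|\le8k\sigma+\eps\le9k\eps$.
Consider version $1$ of neuron $1$ and version $*$ of the auxiliary neuron, whose variables we mark with a tilde.
After time $t_1$, their synapses from neuron $j$ are overwritten at the same times and by the same values.
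Let $I_j$ be the indicator that no such overwriting occurs in $(t_1,t]$. Then
\[
h^1_t-\tilde h^*_t=\sum_{j\ge2}\xi^j_0\,(J^{1j}_{t_1}-\tilde J^{j}_{t_1})\,I_j .
\]
Condition on the activities of the two neurons, and put $A'=\prod_{t_1<n\le t}\Lambda_{\xi^1_n}$.
The terms of the sum are then independent.
Each has mean $fA'(Y^1_{t_1}-\tilde X_{t_1})$ and second moment at most $fA'(Y^1_{t_1}+\tilde X_{t_1})$.

Given $\cC$, the variable $A'$ has mean $\lambda_1^{t-t_1}$ and is independent of $(Y^1_{t_1},\tilde X_{t_1})$, while $\tilde X_{t_1}$ has the law of $X_0$.
Bounding the sum by its conditional mean and standard deviation, and using Jensen's inequality, we get
\begin{align*}
\EE\bigl(|h^1_t-\tilde h^*_t|\ \big|\ \cC\bigr)
&\le\nu\lambda_1^{t-t_1}(9k\eps+\sigma)+\sqrt{\nu\lambda_1^{t-t_1}(2m+9k\eps)}\\
&\le\nu\eps\bigl(10\rho+\sqrt{11\rho}\bigr).
\end{align*}
The last step uses $\nu m\le(\nu\eps)^2$ and $\nu\eps\ge1$.
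By \eqref{eq:zero}, $\EE(\tilde h^*_t-\tilde h^0_t)=o(\nu\eps)$ as well.
We conclude by applying Lemma~\ref{lem:anti} under $\PP(\cdot\mid\cC)$ to $H=\tilde h^*_t$, first with $H'=h^1_t$ and then with $H'=\tilde h^0_t$.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{th:main}
\begin{enumerate}
\item[(a)] Let $N$ and $r$ be arbitrary, $\beta<1$, $\delta\in(0,1)$ and $k=\lceil\log(6/\delta)\rceil$.
If $L_k>0$, then $t_*\ge T(L_k,\log(2/\delta))$.
\item[(b)] Let Assumption~\ref{ass} hold.
Let $\delta=\delta_N$ satisfy $\limsup\delta<1/2$, with $\log(1/\delta)$ admissible. Then
\[
t_*\sim\sup_{s>0}\frac{sL-\log(1/\delta)}{\log\bigl((1-f)\Lambda_0^{-s}+f\Lambda_1^{-s}\bigr)} .
\]
In particular, $t_*\sim L/\gamma$ for every fixed $\delta\in(0,1/2)$.
\end{enumerate}
\end{theorem}

The restriction on $\delta$ in (b) is needed.
Indeed, the two errors are bounded by $\pi((\theta,\infty))$ and $\pi([0,\theta])$, so $t_*=\infty$ if $\delta>1/2$ and the atoms of $\pi$ are small.

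\begin{proof}
(a) If $t<T(L_k,\log(2/\delta))$, then for some $s>0$ we have $\PP(S_t>L_k)\le e^{-sL_k}\lambda_{-s}^t<\delta/2$.
By Proposition~\ref{prop:theta}, both errors at $\theta_k$ are then smaller than $\delta$.

(b) Put $\ell=\log(1/\delta)$, $T=T(L,\ell)$ and $k=\lceil\ell+L\rceil$, and fix $\eta\in(0,1)$.
Then $e^{-k}=o(\delta)$ and $\log k=o(L)$, so $L_k\sim L$.
By Proposition~\ref{prop:theta} and Lemma~\ref{lem:LD}(ii), both errors at $\theta_k$ are $o(\delta)$ for $t\le(1-\eta)T$.
Hence $t_*\ge(1-\eta)T$ for large $N$.

For the upper bound, take $t_1=\lceil(1+\eta)T\rceil$ and $t\ge(1+3\eta)T$.
By Lemma~\ref{lem:LD}(i) and \eqref{eq:B}, $T\to\infty$ and there is $c_1>0$ such that
\begin{equation}\label{eq:rho}
k\lambda_1^{t-t_1}\le ke^{-f\kappa\eta T}\le ke^{-c_1L}\to0 .
\end{equation}
By Lemma~\ref{lem:X}, $\PP(\cC)\ge\PP(S_{t_1}\ge L)-2e^{-k}$.
So Lemma~\ref{lem:LD}(iii) gives $\PP(\cC)\to1$ if $\ell$ is bounded, and $\PP(\cC)/\delta\to\infty$ if $\ell\to\infty$.
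In both cases $\PP(\cC)\ge2\delta$ for large $N$.
Proposition~\ref{prop:coupling} yields, uniformly in $\theta$,
\[
p^1_e(t,\theta)\ge\PP(\cC)\,\PP(h^1_t\le\theta\mid\cC)=\PP(\cC)\bigl(1-p^0_e(t,\theta)+o(1)\bigr).
\]
If $p^0_e(t,\theta)<\delta$, the last factor is at least $1/2$ for large $N$, so $p^1_e(t,\theta)\ge\delta$.
Every threshold thus fails at time $t$, and $t_*\le\lceil(1+3\eta)T\rceil$.
\end{proof}

For fixed $\delta$, the dependence on $\delta$ appears in the second term.
Let $\Phi$ be the standard normal distribution function and $z_x=\Phi^{-1}(1-x)$.
Recall that $M=\min(Nf,1/f)$.

\begin{theorem}\label{th:second}
Let Assumption~\ref{ass} hold and fix $\delta\in(0,1/2)$.
\begin{enumerate}
\item[(a)] Suppose that $\kappa L\to0$ and $\nu m\to\infty$, and set $v=\sqrt{\sigma^2/2+m/\nu}$. Then
\[
t_*=\frac1{1-\lambda_1}\Bigl(\log\frac{d}{2z_\delta\,v}+o(1)\Bigr).
\]
\item[(b)] Suppose that $q,\alpha\in(0,1]$ and $\beta\in(0,1)$ are fixed.
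Set $\bar\beta=-\log(1-\beta)$ and $g=\alpha+\bar\beta$.
If $Nf^2$ tends to $0$ or to $\infty$, then
\[
t_*=\frac1f\Bigl(\frac{\log M}{g}-\bigl(z+o(1)\bigr)\frac{\bar\beta\sqrt{\log M}}{g^{3/2}}\Bigr),
\]
where $z=z_\delta$ in the first case and $z=z_{\delta/(1-\delta)}$ in the second.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Here $\kappa\to0$, $v\asymp\eps$ and $\nu v\to\infty$. Write
\[
\frac{h^*_t-\nu m}{\nu v}=\frac{X_t-m}{v}+\frac{\sqrt{m/\nu}}{v}\cdot\frac{h^*_t-\nu X_t}{\sqrt{\nu m}} .
\]
Since $\sigma/m\le2\sqrt\kappa$, we have $X_t/m\to1$ in probability.
Hence the conditional law of the last fraction given $X_t$ converges to $\mathcal N(0,1)$ in probability.
With Lemma~\ref{lem:X}, it follows that the left side converges in law to $\mathcal N(0,1)$.
(If $\alpha=0$, the first term is zero.)

Fix $x>0$ and let $t=\lfloor(f\kappa)^{-1}\log(d/(xv))\rfloor$.
By \eqref{eq:B}, $S_t$ has mean $\log(d/(xv))+o(1)$ and variance $O(\kappa L)=o(1)$.
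Moreover $p(1-X_0)/d\to1$ in probability, because $\sigma=o(d)$.
Thus $(Y^1_t-X_t)/v\to x$ in probability.
By Proposition~\ref{prop:mix} and \eqref{eq:zero}, $(h^y_t-h^*_t)/(\nu v)\to yx$ in probability for $y\in\{0,1\}$.

The two normalised currents therefore converge to $\mathcal N(0,1)$ and $\mathcal N(x,1)$, and $e(t)\to1-\Phi(x/2)$.
This limit is below $\delta$ for $x>2z_\delta$ and above $\delta$ for $x<2z_\delta$.
Corollary~\ref{cor:mono} gives the result.

(b) Here $d\asymp1$ and $m\asymp\sigma\asymp f$, so $\eps\asymp f+N^{-1/2}+1/\nu\asymp1/M$.
Thus $L=\log M+O(1)$ and $fL\to0$.
Fix $x\in\mathbb R$ and set
\[
t=\Bigl\lfloor\frac{L+x\bar\beta\sqrt{L/g}}{fg}\Bigr\rfloor,\qquad
t_1=t-\lfloor L^{1/4}/f\rfloor,\qquad k=\lceil L\rceil .
\]
Then $k\lambda_1^{t-t_1}\to0$.
Since $\gamma=fg+O(f^2)$, both $S_t$ and $S_{t_1}$ have mean $L+x\bar\beta\sqrt{L/g}+o(\sqrt L)$ and variance equivalent to $\bar\beta^2L/g$.
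They are affine functions of Binomial variables.
The central limit theorem and Lemma~\ref{lem:X} therefore show that the events $\cC\subset\{S_t>L_k\}$ both have probability tending to $\Phi(x)$.

Let $F$ be the distribution function of $\pi$. By Proposition~\ref{prop:coupling}, uniformly in $\theta$,
\[
p^0_e(t,\theta)=1-F(\theta)+o(1),\qquad p^1_e(t,\theta)\ge\Phi(x)F(\theta)+o(1).
\]
By Proposition~\ref{prop:theta}, $F(\theta_k)\to1$ and $\PP(\{h^1_t\le\theta_k\}\setminus\cC)\to0$.
So the second relation is an equality for $\theta\le\theta_k$.

If $Nf^2\to0$, the mean $\nu m$ of $\pi$ tends to $0$. Then $F(0)\to1$ and $e(t)\to\Phi(x)$.
If $Nf^2\to\infty$, then $\nu\eps\to\infty$ and the jumps of $F$ tend to $0$. Then
\[
e(t)\to\min_{0\le u\le1}\max\{1-u,\Phi(x)u\}=\frac{\Phi(x)}{1+\Phi(x)} .
\]
In each case the limit is strictly increasing in $x$ and equals $\delta$ at $x=-z$.
We conclude with Corollary~\ref{cor:mono}.
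\end{proof}

The logarithm disappears in the boundary case $\beta=1$, where the bound of \citet{H} is $O(1)$.

\begin{proposition}\label{prop:one}
Fix $\beta=1$, $q,\alpha\in(0,1]$, $r\geq1$ and $\delta\in(0,1/2)$.
If $f\to0$ and $Nf\to\infty$, then $t_*\asymp1/f$.
\end{proposition}

\begin{proof}
We still have $L\to\infty$ and $\sigma\asymp f$.
Fix $k$ with $3e^{-k}<\delta/2$.
For $t\le\delta/(2f)$, neuron $1$ is silent at times $1,\dots,t$ with probability at least $1-\delta/2$, and then $S_t\le1\le L_k$.
Proposition~\ref{prop:theta} gives $t_*\ge\delta/(2f)$ for large $N$.

Let $G$ be the event that neuron $1$ is active at least twice at times $1,\dots,t$.
On $G$ we have $Y^1_t-Y^0_t\le A_t\le f^2=o(\eps)$.
Apply Lemma~\ref{lem:anti} to $H=h^*_t$, with $H'=h^y_t$ on $G$ and $H'=H$ elsewhere, for $y=0,1$.
This gives, uniformly in $\theta$,
\[
p^0_e(t,\theta)+p^1_e(t,\theta)=1-\PP(h^0_t\le\theta<h^1_t)\ge\PP(G)-o(1).
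\]
The right side exceeds $2\delta$ when $t=\lceil C/f\rceil$ with $C$ a large constant.
\end{proof}

\subsubsection*{Recall by the whole network}

Let $\cR_t(\theta)$ be the event that $\xi_0$ is a fixed point of the threshold dynamics at time $t$, that is,
\[
\ind\Bigl\{\sum_{j\ne i}J^{ij}_t\xi^j_0>\theta\Bigr\}=\xi^i_0\qquad\text{for all } i .
\]

\begin{theorem}\label{th:net}
Let Assumption~\ref{ass} hold, with $\log\log N=o(L)$ and $(\beta+f)\log\nu=O(L)$.
Set $T=T(L,\log\nu)$ and $k=\lceil4\log N\rceil$.
Then, for every $\eta\in(0,1)$,
\[
\PP\Bigl(\bigcap_{0\le t\le(1-\eta)T}\cR_t(\theta_k)\Bigr)\to1
\qquad\text{and}\qquad
\sup_{t\ge(1+\eta)T}\ \sup_\theta\ \PP\bigl(\cR_t(\theta)\bigr)\to0 .
\]
\end{theorem}

\begin{proof}
Since $\nu\ge e^L$, the sequence $\ell=\log\nu$ tends to infinity. It is admissible, and $\log k=o(L)$.
For large $N$ we have $rq\ge d\ge\eps\ge1/\nu$, so $T\le L/(f^2q)\le rN^2\log N$.
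We apply Proposition~\ref{prop:theta} to each neuron and each time.
As $S_t$ is nondecreasing, the probability of some error up to time $(1-\eta)T$ is at most
\[
3(N+1)(T+1)e^{-k}+(N+1)f\,\PP\bigl(S_{\lfloor(1-\eta)T\rfloor}>L_k\bigr).
\]
This tends to $0$ by Lemma~\ref{lem:LD}(ii).

For the second claim, since $\eta$ is arbitrary, it is enough to consider sequences $\theta$ and $t\ge(1+3\eta)T$.
Take $t_1=\lceil(1+\eta)T\rceil$ in \eqref{eq:C}.
Then \eqref{eq:rho} holds, and $\nu\PP(\cC)\to\infty$ by Lemmas~\ref{lem:X} and~\ref{lem:LD}(iii).

Let $G_i$ be the event that neuron $i$ is selective and that its own activity satisfies \eqref{eq:C}.
These events are independent, so $Z=\sum_i\ind_{G_i}$ is Binomial, and $\EE Z\to\infty$.
Write $\cR=\cR_t(\theta)$. By the symmetry between neurons,
\[
\PP(\cR)\le\frac{\EE(Z\ind_\cR)+\EE|Z-\EE Z|}{\EE Z}\le\PP(\cR\mid G_1)+(\EE Z)^{-1/2}.
\]
Let $D=\{i\ge2:\xi^i_0=0\}$, and for $i\in D$ let $w_i=\sum_{j\ge2,\,j\ne i}J^{ij}_t\xi^j_0$.
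This is at most the current of neuron $i$.
On $\cR\cap G_1$ we thus have $h^1_t>\theta\ge w_i$ for all $i\in D$.
The family $(\tilde h^0_t,D,(w_i)_{i\in D})$ is independent of $G_1$, so Proposition~\ref{prop:coupling} gives
\[
\PP(\cR\mid G_1)\le\PP\bigl(\tilde h^0_t>w_i\text{ for all }i\in D\bigr)+o(1).
\]
Condition on $D$ and on the entire activity of the selective neurons $j\ge2$.
Then $\tilde h^0_t$ and the $w_i$ are the same function of independent, identically distributed activities and coins.
The probability that $\tilde h^0_t$ is strictly the largest of them is therefore at most $1/(|D|+1)$.
The expectation of this bound tends to $0$.
\end{proof}

\begin{remark}\label{rem:table}
Table~\ref{tab} makes the results explicit for fixed $q$ and $r$, with $f\to0$ and $Nf\to\infty$.

For fixed $\alpha>0$ and $\beta<1$, we have $L=\log M+O(1)$ and $\gamma\sim(\alpha+\bar\beta)f$.
The function $\log\lambda_{-s}/(fs)$ is nondecreasing in $s$.
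It converges, uniformly for bounded $s$, to $\alpha+((1-\beta)^{-s}-1)/s$, which is unbounded if $\beta>0$.
Hence, if $\beta>0$ and $\ell/L\to x\in(0,\infty)$,
\[
T(L,\ell)\sim\tau(x)\,\frac Lf,\qquad
\tau(x)=\max_{s>0}\frac{s-x}{\alpha s+(1-\beta)^{-s}-1}<\frac1{\alpha+\bar\beta}.
\]

If $\alpha/f\to a\in(0,\infty)$ and $\beta/f\to b\in[0,\infty)$, then $L=\frac12\log M+O(1)$ and $\gamma\sim(q+a+b)f^2$.
Theorem~\ref{th:second}(a) applies to this case.

In both regimes, Theorem~\ref{th:net} applies to $f=N^{-c}$ for every $c\in(0,1)$.
\end{remark}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{|c|c|c|c|}
\hline
depression & Helson's bound & $t_*$ for fixed $\delta$ & whole network\\
\hline
fixed, $0<\beta<1$ & $\asymp\log M$ & $\dfrac{\log M}{(\alpha+\bar\beta)f}$ & $\tau(x)\dfrac{\log M}{f}$\\
\hline
fixed, $\beta=0$ & $\dfrac{\log M}{\alpha f}$ & $\dfrac{\log M}{\alpha f}$ & as $t_*$\\
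\hline
$\alpha/f\to a$, $\beta/f\to b$ & $\asymp f^{-2}$, large $r$ & $\dfrac{\log M}{2(q+a+b)f^2}$ & as $t_*$\\
\hline
\end{tabular}
\caption{Equivalents of the lifetimes. In the last column, $f=N^{-c}$ and $x=(1-c)/\min(c,1-c)$.}\label{tab}
\end{table}

\section{Discussion}\label{sec:disc}

The trace of a stimulus on a neuron is proportional to the random product $A_t$, and each notion of lifetime sees a different part of its law.
The SNR follows its mean $\lambda_1^t$.
A test with a fixed error follows its typical value $e^{-\gamma t}$.
The whole network follows the smallest of about $Nf$ independent copies.
The argument of \citet{H} follows the left end of the support, which corresponds to $s\to\infty$ in the definition of $T$.
This explains why his bound is sharp for fixed $\alpha$ and $\beta=0$, where $A_t$ is almost deterministic, and loses a factor $1/f$ for fixed $\beta>0$.

The first three notions agree to leading order when $\beta$ is of order $f$, but not when $\beta$ is fixed and positive.
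Take $\alpha=\beta=1/2$ and $f=N^{-c}$ with $1/2\le c<1$, and measure time in units of $f^{-1}\log M$.
The mean signal reaches the noise level at time $1$.
A given neuron forgets at time $1/(\frac12+\log2)\approx0.84$.
The network makes its first error at time $\tau(1)\approx0.26$.
The gaps are due to synaptic correlations: one activation of a neuron depresses a positive fraction of its synapses at once.

Some cases remain outside our results.
Theorem~\ref{th:main} includes the coding level $f\asymp\log N/N$, but Theorem~\ref{th:net} does not, so we do not recover the constants of \citet{DAB}.
For errors too small to satisfy \eqref{eq:adm}, we only have the lower bound of Theorem~\ref{th:main}(a).
Finally, the upper bounds concern deterministic thresholds.
A readout that compensates for synaptic correlations, as proposed by \citet{SDL}, might remove the term $\sigma$ from the noise and so lengthen the lifetime.

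\section*{Appendix}
\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:X}}\label{app:X}

A direct computation gives $\phi_y(x)-m=\Lambda_y(x-m)+\alpha m(y-f)$.
With $\Pi_n=\prod_{i=1}^n\Lambda_{\xi^1_{-i}}$, it follows that $X_0-m$ is the limit of
\[
W_n=\alpha m\sum_{i=1}^n(\xi^1_{-i}-f)\,\Pi_{i-1}.
\]
We may assume $\alpha>0$.
The sequence $W$ is a martingale whose increments are bounded by $\alpha m=\sigma\sqrt\kappa\le2\sigma$.
Since $1-\lambda_2\ge1-\lambda_1=f\kappa$,
\[
\Var X_0=\frac{\alpha^2m^2f(1-f)}{1-\lambda_2}\le\sigma^2 .
\]

For the tail we use the classical John--Nirenberg stopping argument.
Let $n_0=0$, and let $n_{i+1}$ be the first $n>n_i$ with $|W_n-W_{n_i}|>2\sigma$.
On $\{n_i<\infty\}$, the process $W_{n_i+\cdot}-W_{n_i}$ is an independent copy of $W$ multiplied by $\Pi_{n_i}\le1$.
By Doob's maximal inequality, $\PP(n_{i+1}<\infty)\le\frac14\PP(n_i<\infty)$.
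If $n_k=\infty$, then $|X_0-m|\le4k\sigma$.
The tail probability is thus at most $4^{-k}\le e^{-k}$.

For the limit law we use the martingale central limit theorem \citep[Corollary~3.1 and the remarks following it]{HH} in this form.
Consider square integrable martingales started at $0$, whose increments are bounded by constants tending to $0$.
If their total predictable variations converge in probability to a constant $c$, their terminal values converge in law to $\mathcal N(0,c)$.

The increments of $W/\sigma$ are bounded by $\sqrt\kappa\to0$.
Its total predictable variation is $\kappa f(1-f)R$, where $R=\sum_{n\ge0}\Pi_n^2$ is square integrable.
We have $R=1+\Pi_1^2R'$, with $R'$ a copy of $R$ independent of $\Pi_1$. Therefore
\[
\EE R=\frac1{1-\lambda_2},\qquad\EE R^2=\frac{1+\lambda_2}{(1-\lambda_2)(1-\lambda_4)} .
\]
As $\kappa\to0$, we have $1-\lambda_s\sim sf\kappa$ for $s=2,4$.
Hence $2f\kappa R\to1$ in $L^2$, and $c=1/2$.\qed

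\subsection{Proof of Lemma~\ref{lem:anti}}\label{app:anti}

If $\nu\eps$ is bounded, then $\PP(H\ne H')\to0$, because both variables are integers.
Suppose $\nu\eps\to\infty$.
Choose a deterministic $\Delta=o(\nu\eps)$ with $\PP(|H-H'|>\Delta)\to0$.
It suffices to prove that
\begin{equation}\label{eq:anti}
\sup_x\PP(|h^*_0-x|\le\Delta)\to0 .
\end{equation}

\emph{First case: $\sigma=O(\sqrt{m/\nu})$.}
Then $\nu m\to\infty$, $\Delta=o(\sqrt{\nu m})$ and $\sigma=o(m)$.
So $X_0\ge m/2$ with probability tending to one.
On this event the law $\Bin(N,fX_0)$ has variance at least $\nu m/4$, so its atoms are $O((\nu m)^{-1/2})$.
This gives \eqref{eq:anti}.

\emph{Second case: $\sqrt{m/\nu}=o(\sigma)$.}
Then $\eps\sim\sigma$ and $\EE|h^*_0-\nu X_0|\le\sqrt{\nu m}=o(\nu\sigma)$.
It remains to show that $\sup_x\PP(|X_0-x|\le\Delta')\to0$ whenever $\Delta'=o(\sigma)$.
If $\kappa\to0$, this follows from the limit law in Lemma~\ref{lem:X}.

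Suppose now that $\kappa$ is bounded below.
Let $n<n'$ be the two smallest integers $i\ge1$ with $\xi^1_{-i}=1$. Then
\[
X_0=fq\,\Lambda_0^{\,n-1}+\Lambda_1\Lambda_0^{\,n'-2}\,V,
\]
where $V$ is independent of $(n,n')$.
Given $(n',V)$, the index $n$ is uniform on $\{1,\dots,n'-1\}$.
The corresponding values of $X_0$ are separated by at least
\[
f^2q\alpha\,(1-f)^{n'}=f\kappa^{3/2}\sigma\,(1-f)^{n'} .
\]
Hence, for every $x$,
\[
\PP\bigl(|X_0-x|\le\Delta'\ \big|\ n',V\bigr)\le
1\wedge\frac1{f(n'-1)}\Bigl(f+\frac{2\Delta'/\sigma}{\kappa^{3/2}(1-f)^{n'}}\Bigr).
\]
The variable $fn'$ converges in law to a Gamma variable of shape $2$.
So the right side tends to $0$ in probability, and bounded convergence ends the proof.\qed

\subsection{Proof of Lemma~\ref{lem:LD}}\label{app:LD}

Let $\zeta$ denote an increment of $S$, and $\psi(s)=\log\lambda_{-s}=\log\EE e^{s\zeta}$.

(i) Jensen's inequality and the bound $e^x-1\le xe^x$ give $s\gamma\le\psi(s)\le s\gamma e^{sB}$.
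The first inequality yields $T\le L/\gamma$.
The second, applied at $s=K\ell/L$ with $K>1$, yields
\[
T\ge\Bigl(1-\frac1K\Bigr)e^{-KB\ell/L}\,\frac L\gamma .
\]
By \eqref{eq:adm} and \eqref{eq:B}, $B\ell/L$ is bounded, and $K=2$ gives $c_0$.
If $(\beta+f)\ell=o(L)$, then $B\ell/L\to0$, and we let $K$ be arbitrarily large.

(ii) If $\ell$ is bounded, the claim follows from $\EE S_t\le(1-\eta)L$, \eqref{eq:B} and Chebyshev's inequality.
Suppose $\ell\to\infty$.
Choose $s$ with $sL-\ell\ge(1-\eta/2)T\psi(s)$. Then
\[
t\psi(s)\le(1-\eta/2)(sL-\ell)\qquad\text{and}\qquad sL-\ell\ge\tfrac12Ts\gamma\ge\tfrac12c_0sL .
\]
In particular $sL\ge\ell$. For large $N$, Markov's inequality gives
\[
\log\PP(S_t>L')\le t\psi(s)-sL'\le-\ell-\frac{\eta c_0}4sL+s(L-L')\le-\Bigl(1+\frac{\eta c_0}8\Bigr)\ell .
\]

(iii) If $\ell$ is bounded, then $T\sim L/\gamma$ and Chebyshev's inequality applies again.
Suppose $\ell\to\infty$. We first find a law $Q$ for $\zeta$ such that
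\begin{equation}\label{eq:Q}
T\,\EE_Q\zeta=L,\qquad T\,\mathrm{Ent}(Q)\le\ell,
\end{equation}
where $\mathrm{Ent}$ is the entropy relative to the true law of $\zeta$.
The function $\chi(u)=uL-\ell-T\psi(u)$ is nonpositive on $(0,\infty)$.

If the supremum defining $T$ is attained at $s$, then $\chi(s)=\chi'(s)=0$.
The law tilted by $e^{s\zeta}$ has mean $\psi'(s)=L/T$ and entropy $s\psi'(s)-\psi(s)=\ell/T$, as required.

Otherwise the supremum is the limit as $s\to\infty$, so $T=L/B$.
Letting $u\to\infty$ in $\chi(u)\le0$ gives $-T\log\PP(\zeta=B)\le\ell$.
The point mass at $B$ then satisfies \eqref{eq:Q}.

Put $c_2=\eta c_0/3$.
Let $\mathbb Q$ be the law under which the increments are independent, the first $\lfloor(1-c_2)T\rfloor$ of them having law $Q$ and the others their true law.
For large $N$,
\[
\EE_{\mathbb Q}S_t\ge(1-c_2)L-B+\eta\gamma T\ge(1+c_2)L,\qquad
\Var_{\mathbb Q}S_t\le B\,\EE_{\mathbb Q}S_t .
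\]
Hence the event $E=\{S_t\ge L\}$ satisfies $\mathbb Q(E)\to1$.
The entropy of $\mathbb Q$ relative to $\PP$ is at most $(1-c_2)\ell$.
It is at least the relative entropy of the two laws of $\ind_E$, which is at least $\mathbb Q(E)\log(1/\PP(E))-\log2$.
Therefore $\log(1/\PP(E))\le(1-c_2+o(1))\ell$, and $e^\ell\,\PP(E)\to\infty$.\qed

\end{document}
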